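\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{times,url,bm}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\Prob}{\mathop{\mathbb P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
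\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\ACC}{\mathsf{ACC}^0}
\newcommand{\SYM}{\mathsf{SYM}^+}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bone}{\bm{1}}
\newcommand{\bzero}{\bm{0}}

\title{The Price of a Layer:\\ Radius versus Size in the $L_2$ Depth Hierarchy for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an exponential depth hierarchy for ReLU networks whose support radius cannot be substantially reduced without a breakthrough in circuit complexity. For all $k\geq2$ and fixed $\eps>0$, we give a $[0,1]$-valued, $1$-Lipschitz network of depth $k+1$ and width $\Ocal(d)$, and a distribution of radius $2^{(k-2)d+\Ocal(k\log d)}$, under which every depth-$k$ network with $2^d$ neurons and arbitrary weights has squared error at least $1/4-\eps$. The hierarchy of Safran~\cite{safran} has radius $2^{\Theta(kd^3)}$, width $\Ocal(d^4)$ and error $1/24$. More generally, for fixed $k\geq3$ and $R\leq2^{(k-2)d}$, radius $R$ suffices for a size lower bound of $R^{1/(k-2)}$, up to logarithmic factors. Hence every superpolynomial radius admits a superpolynomial separation between any two adjacent fixed depths.

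We also prove a matching barrier. A lower bound exceeding $R^{1/(k-2)}$ by more than a quasipolynomial factor in $d$, for any $k\geq3$, would show that Majority is not in $\ACC$. In particular, this would follow from an exponential separation of depth $4$ from depth $3$ at polynomial radius.
\end{abstract}

\section{Introduction}

How much a single layer adds to a neural network is a basic question in the theory of deep learning. Eldan and Shamir~\cite{eldan-shamir} showed that depth $3$ can be exponentially more efficient than depth $2$, and Telgarsky~\cite{telgarsky} obtained exponential gaps between depths that are far apart. Safran~\cite{safran} recently separated every pair of adjacent depths. His target is a bounded, $1$-Lipschitz ReLU network on $\R^d$ of depth $k+1$ and width $\Ocal(d^4)$, and depth-$k$ networks of width $2^d/(2d(k-1))$ cannot approximate it to squared error below $1/24$.

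That theorem places the input distribution at distance $2^{\Theta(kd^3)}$ from the origin, and \cite{safran} identifies this scale as the main thing to improve. Once the Lipschitz constant and the accuracy are fixed, the radius measures the precision to which the input must be read. Vardi and Shamir~\cite{vardi-shamir} showed that at polynomial radius, a superpolynomial separation from depth $k\geq4$ would settle open problems about threshold circuits. These two results are far apart. At radius $R$, the construction of \cite{safran}, applied to a subset of the coordinates, yields a lower bound of only $2^{\Ocal((\log R)^{1/3})}$. The barrier, in turn, says nothing about superpolynomial radii or about $k=3$.

We narrow this gap from both sides, and the two sides meet at size $R^{1/(k-2)}$. Our main result is unconditional.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Fix $k\geq2$ and $\eps>0$. For every $8\leq W\leq2^d$ there are a $1$-Lipschitz, $[0,1]$-valued network of depth $k+1$ and width $\Ocal(\log W)$, and a distribution on a cube of side $W^{k-2}(\log W)^{\Ocal(k)}$, under which all depth-$k$ networks with $W$ neurons have squared error at least $1/4-\eps$.
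\end{theorem}

For $W=2^d$, the comparison with the earlier hierarchy is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & Safran~\cite{safran} & Theorem~\ref{thm:main}\\
\hline
$\log_2$ of the support radius & $\Theta(kd^3)$ & $(k-2)d+\Ocal(k\log d)$\\
Width of the depth-$(k+1)$ target & $\Ocal(d^4)$ & $\Ocal(d)$\\
Depth-$k$ networks excluded & width $2^d/(2d(k-1))$ & $2^d$ neurons in total\\
Squared error & $1/24$ & $1/4-\eps$\\
\hline
\end{tabular}
\end{center}
The constant $1/4$ is optimal, as the constant function $1/2$ shows. Our second result explains the coefficient $k-2$.

\begin{theorem}[Informal version of Theorem~\ref{thm:barrier}]
Fix $k\geq3$. If Majority is in $\ACC$, then every bounded, $1$-Lipschitz network of constant depth and polynomial width can be approximated at depth $k$, under any distribution of radius $R\leq2^{\poly(d)}$, with $R^{1/(k-2)}\cdot2^{(\log d)^{\Ocal(1)}}$ neurons.
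\end{theorem}

Majority is believed to lie outside $\ACC$, but proving this is a longstanding open problem; see \cite{krishan,wesonga} for recent work. For a lower bound of $2^d$ at fixed $k\geq3$, we attain $\log_2R=(k-2)d+\Ocal(\log d)$, whereas attaining $\log_2R=(k-2)d-(\log d)^{\omega(1)}$ would solve that problem.

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:main} and~\ref{sec:barrier} state the two theorems and outline their proofs, and Section~\ref{sec:conclusions} lists what remains open. Complete proofs are in the appendices.

\begin{remark}[Depth $4$ versus depth $3$]
\label{rem:four-three}
An exponential separation of depth $4$ from depth $3$ at polynomial radius is proposed in \cite{safran} as a next step, because the Vardi--Shamir barrier does not cover it. Theorem~\ref{thm:barrier} with $k=3$ shows that it faces a different barrier. For a bounded target, if either the Lipschitz constant or the conditional densities are polynomially bounded, then such a separation implies that Majority is not in $\ACC$.
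\end{remark}

\subsection{Related work}

\paragraph{Separating depth 3 from depth 2.}
Early separations either use distributions of unbounded support \cite{eldan-shamir,venturi} or bound the weights of the shallow network \cite{daniely,srv}. Neither restriction is needed, even at polynomial radius. Zhu and Ren~\cite{zhu-ren}, who also survey the preceding results, give a linear-width target on a cube of Euclidean radius $\Ocal(d)$ for which sums of $e^{cd}$ arbitrary ridge functions have squared error nearly $1/4$. We therefore claim no novelty for $k=2$. Our base case, Lemma~\ref{lem:base}, is a variant of their result, proved here because we need the bound $2^d$ in every dimension $d\geq3$. Like their proof, it tests ridge functions against derivatives of a product function and uses a wave with only odd harmonics. Its piecewise-linear phase is of the kind used by Venturi et al.~\cite{venturi}.

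\paragraph{Deeper separations.}
Counting oscillations along a line \cite{telgarsky} gives only polynomial gaps between fixed depths. The closest work to ours is \cite{safran}, which to our knowledge has the best previous radius for every $k\geq3$. We take from it the induction in which one layer creates many copies of a hard function, and the first layer of a competing network is affine on most copies. There, the copies are put in general position, which is achieved by shrinking them by a factor $2^{-\Theta(d^3)}$. Our new ingredient is a copying map of linear width whose copies have scale $r$, while each hyperplane meets only a $\poly(d)\,r$ fraction of them. Its analysis uses standard tools of Littlewood--Offord theory: Esseen's Fourier method, nets of directions as in \cite{rudelson-vershynin}, and Odlyzko's bound on the number of cube vertices in a subspace~\cite{odlyzko}.

\paragraph{Relations to circuit complexity.}
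The reductions in \cite{vardi-shamir,vrps} round the input and then simulate a threshold circuit, and we follow this outline. The fact that constant-depth piecewise-linear networks with real weights can be simulated in $\TC$ is due to Maass~\cite{maass}. Our reduction merges the last stage of digit extraction with the first stage of the circuit, using the normal form of Yao, Beigel and Tarui~\cite{beigel-tarui}. The layer saved in this way is what makes the barrier match our lower bound.

\section{Preliminaries and Notation}
\label{sec:prelim}

\paragraph{Conventions.}
We write $[n]=\{1,\ldots,n\}$, $\relu{t}=\max\{0,t\}$ and $e(t)=\exp(2\pi\ii t)$. Vectors are bold. Unmarked vector norms and the Lipschitz constant $\Lip(\cdot)$ are Euclidean. CPWL stands for continuous piecewise-linear. A \emph{ridge function} is a map $\bx\mapsto g(\ip{\bw}{\bx})$ with $g:\R\to\R$ continuous. A quantity is \emph{quasipolynomial} in $d$ if it is at most $2^{(\log d)^{\Ocal(1)}}$.

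\paragraph{Neural networks.}
As in \cite{safran}, a depth-$k$ ReLU network is a composition of $k$ affine maps, with $\relu{\cdot}$ applied coordinatewise between consecutive maps. It has $k-1$ hidden layers. Its \emph{width} is the largest number of neurons in a hidden layer, and its \emph{size} is the total number of hidden neurons. Weights are never restricted. A univariate CPWL function with $b$ breakpoints has a depth-$2$ network of width at most $b+2$.

\paragraph{Approximation and distributions.}
The squared error of $N$ on $f$ under $\Dcal$ is $\E_{\bx\sim\Dcal}[(N(\bx)-f(\bx))^2]$. For a random variable $Y$, put $\norm{Y}_{L_2}=(\E|Y|^2)^{1/2}$. A distribution has \emph{radius at most $R$} if it is supported in $[-R,R]^d$; passing to the Euclidean radius costs a factor of at most $\sqrt d$. It has \emph{conditional densities at most $1$} if it is absolutely continuous and, almost surely, the density of each coordinate given all the others is bounded by $1$.

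\paragraph{Circuits.}
All circuit classes are nonuniform. The class $\TC$ is defined by constant-depth, polynomial-size circuits of majority gates and negations. The class $\ACC$ is defined in the same way with AND, OR, NOT and $\mathrm{MOD}_q$ gates for some fixed $q$. A sequence of Boolean functions is in $\SYM$ if its $n$-bit member equals $H\circ P$, where $H:\Z\to\{0,1\}$ is arbitrary and $P$ is an integer polynomial of degree $(\log n)^{\Ocal(1)}$ whose absolute coefficients have quasipolynomial sum. Beigel and Tarui~\cite{beigel-tarui} proved that $\ACC\subseteq\SYM$. Therefore
\begin{equation}
\label{eq:bt}
\text{Majority}\in\ACC\quad\Longrightarrow\quad\TC\subseteq\SYM.
\end{equation}

\section{\texorpdfstring{Adjacent-Depth $L_2$ Separation at Radius $W^{k-2}$}{Adjacent-Depth L2 Separation}}
\label{sec:main}

In the formal statement, the size lower bound is $W=2^m$. The exponential hierarchy is the case $m=d$.

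\begin{theorem}
\label{thm:main}
For every $\eps\in(0,\frac14)$ there is a constant $C\geq1$ with the following property. For all integers $k\geq2$ and $d\geq m\geq3$, there exist a $1$-Lipschitz function $f:\R^d\to[0,1]$ and a distribution $\Dcal$ with conditional densities at most $1$ such that:
\begin{enumerate}
\item $f$ is computed on all of $\R^d$ by a depth-$(k+1)$ ReLU network of width at most $Cm$;
\item $\Dcal$ has radius at most
\[
R_k(m)\coloneqq Cm^2\left(Cm^9\,2^m\right)^{k-2};
\]
\item every depth-$k$ ReLU network $N$ of size at most $2^m$ satisfies
\[
\E_{\bx\sim\Dcal}\left[(N(\bx)-f(\bx))^2\right]\geq\frac14-\eps.
\]
\end{enumerate}
\end{theorem}

Solving for $m$ expresses the lower bound in terms of the radius.

\begin{corollary}
\label{cor:radius}
Fix $k\geq3$ and $\eps\in(0,\frac14)$. There are $c,R_0>0$ such that, whenever $R_0\leq R\leq2^{(k-2)d}$, the target in Theorem~\ref{thm:main} can be chosen with width $\Ocal(\log R)$, and the distribution with radius at most $R$, so that squared error below $\frac14-\eps$ at depth $k$ requires size at least
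\[
\frac{c\,R^{1/(k-2)}}{(\log R)^{11}}.
\]
\end{corollary}

\begin{proof}
Let $R_0=R_k(3)$, and take the largest $m$ with $R_k(m)\leq R$. Then $3\leq m\leq(\log_2R)/(k-2)\leq d$. From $R<R_k(m+1)$ we get $R^{1/(k-2)}\leq C^2(m+1)^{11}2^{m+1}$.
\end{proof}

\paragraph{Relation to the Vardi--Shamir barrier.}
The reduction of \cite{vardi-shamir} needs polynomial bounds on the target, on the conditional densities and on the radius. Our construction always satisfies the first two. Taking $R$ to be a large power of $d$ in Corollary~\ref{cor:radius} satisfies all three, and gives any prescribed polynomial lower bound for a target of width $\Ocal(\log d)$. Taking $R=d^{\omega(1)}$, however slowly the exponent grows, gives a superpolynomial lower bound. So the barrier to superpolynomial separations ends exactly where the radius stops being polynomial.

\subsection{Construction and proof technique}

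We work in $[0,1]^m$ and keep track of the Lipschitz constant, which a final dilation converts into the radius. The last two hidden layers of the target contribute a factor $\Ocal(m)$. Each of the other $k-2$ contributes $\poly(m)\,2^m$.

\paragraph{Step 1: Spreading points in every direction.}
We need a random center that lies within distance $r$ of any given hyperplane with probability $\poly(m)\,r$, for an exponentially small $r$. It may use only $\Ocal(m)$ random bits, and one layer must be able to undo it. We store a constant number of bits in the nearest integer to each coordinate, which gives an integer vector $\bc$. Lemma~\ref{lem:vector} supplies a small vector $\bth$, linear in the bits, that falls in any slab of width $\eta$ with probability $\poly(m)\sqrt\eta$. Used directly as a displacement, this estimate would cost $W^2$ per layer. We instead use the center
\begin{equation}
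\label{eq:center}
\left(\bc+Y_1\bth_1+Y_2\bth_2,\;Y_1,\;Y_2\right)\in\R^{m-2}\times\R^2,
\end{equation}
where $\bth_1,\bth_2$ are independent copies of $\bth$, and $Y_1,Y_2$ are scalars that are quadratic in further bits. By Lemma~\ref{lem:scalar}, these scalars stay well spread after any linear function of the bits is added, so the contribution of $\bc$ cannot cancel them. A linear functional of \eqref{eq:center} is therefore well spread unless the coefficients of $Y_1$ and $Y_2$ are both small. These two events are independent, and the two square roots multiply to give a linear bound.

\paragraph{Step 2: Undoing the displacement in one layer.}
The center \eqref{eq:center} is cubic in the bits. However, $Y_1$ and $Y_2$ are also available as input coordinates, and two ReLUs can multiply an input coordinate by a threshold of a stored integer. Proposition~\ref{prop:copier} uses this to build a depth-$2$ map $S$ of width $\Ocal(m)$ that sends a small sheared cube at each center onto $[0,1]^m$.

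\paragraph{Step 3: Iterating.}
We start from a depth-$3$ function that is hard for depth $2$, and precompose it with $S$ a total of $k-2$ times. At each stage, a first-layer neuron of the competing network is affine on all but an $\eps2^{-m}$ fraction of the copies. As in \cite{safran}, this lets us remove its layers one at a time.

\section{A Matching Barrier from Circuit Complexity}
\label{sec:barrier}

We now show that a better dependence on the radius would yield a new circuit lower bound. This remains true if the target may have any constant depth and polynomial width, and if the error bound is only inverse polynomial.

\begin{theorem}
\label{thm:barrier}
Fix integers $k\geq3$, $k'\geq2$ and $c\geq1$. For each $d\geq2$, let $f_d:\R^d\to[0,1]$ be computed by a depth-$k'$ ReLU network of width at most $d^c$, and let $\Dcal_d$ have radius at most $R_d$, where $1\leq R_d\leq2^{d^c}$. Suppose that $f_d$ is $1$-Lipschitz or that $\Dcal_d$ has conditional densities at most $1$. If $\TC\subseteq\SYM$, then there are depth-$k$ ReLU networks $N_d$ of size
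\[
R_d^{1/(k-2)}\cdot2^{(\log d)^{\Ocal(1)}}
\]
whose squared error on $f_d$ under $\Dcal_d$ is at most $d^{-c}$.
\end{theorem}

Suppose that some such family requires size $W_d$ at depth $k$, and that $W_d/R_d^{1/(k-2)}$ is not quasipolynomially bounded. Then $\TC\not\subseteq\SYM$, and by \eqref{eq:bt} Majority is not in $\ACC$. Remark~\ref{rem:four-three} is the case $k=3$, since a polynomial dilation turns a polynomial bound on the Lipschitz constant or the conditional densities into the bound $1$.

\subsection{Construction and proof technique}

Round each coordinate to $k-2$ digits in a base $Q\approx R^{1/(k-2)}$. Under the hypothesis, the target is close to an average of functions $H\circ P$, where $P$ has low degree in the bits of these digits. Extracting all the digits and then evaluating $P$ and $H$ would take $k$ hidden layers, one more than we have. Instead, we use $k-3$ layers to compute the successive remainders. Each bit is a square wave of one remainder, with frequency at most $Q$. After the square waves are replaced by trigonometric polynomials, $P$ becomes a sum of quasipolynomially many cosines of linear forms. Frequencies add under multiplication, so one layer whose width is \emph{linear} in $Q$ evaluates this sum. The last hidden layer applies $H$.

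\section{Conclusions and Future Work}
\label{sec:conclusions}

For fixed $k\geq3$, radius $R\leq2^{(k-2)d}$ suffices to make a narrow depth-$(k+1)$ network hard for depth-$k$ networks of size nearly $R^{1/(k-2)}$, and going substantially further would separate $\TC$ from $\ACC$. The second statement is a barrier and not an impossibility theorem. An exponential hierarchy at polynomial radius may well be true, and we do not prove one.

The two theorems differ by a quasipolynomial factor in $d$, which matters when $R$ is small. In particular, a separation of depth $4$ from depth $3$ with lower bound $d^{\Omega(\log d)}$ at polynomial radius is covered by neither. Our copying map is also chosen by the probabilistic method and has large constants. An explicit map with the same parameters would be of interest.

\appendix

\section{Two anti-concentration lemmas}

\begin{lemma}[A vector that is spread in every direction]
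\label{lem:vector}
Let $n\geq1$ and let $M\geq20n$ be even. There is a matrix $B\in\R^{n\times M}$ with $\norm{B}_{\mathrm F}\leq M$ such that, for $\bsig$ uniform on $\{0,1\}^M$,
\[
\Prob\left[\,|\ip{\bv}{B\bsig}+\alpha|\leq\eta\,\right]\leq3M\sqrt\eta
\]
for all unit vectors $\bv\in\R^n$, all $\alpha\in\R$ and all $\eta\geq2^{-M}$.
\end{lemma}

\begin{proof}
For $\bg\in\R^M$, put $\Lcal(\bg,\eta)=\max_\alpha\Prob_{\bsig}[|\ip{\bg}{\bsig}+\alpha|\leq\eta]$, and let $t=M/2$. We first show that, for standard Gaussian $\bg$ and $\eta\geq2^{-M}$,
\begin{equation}
\label{eq:one-direction}
\Prob_{\bg}\left[\Lcal(\bg,\eta)>4\sqrt\eta\,\right]\leq\eta^{(t-1)/2}.
\end{equation}
Draw $\bsig_0,\ldots,\bsig_t$ independently and uniformly from $\{0,1\}^M$. Let $\mathcal E$ be the event that they are affinely independent and that $|\ip{\bg}{\bsig_i-\bsig_0}|\leq2\eta$ for all $i\in[t]$.

For fixed affinely independent points, these $t$ inner products form a Gaussian vector whose covariance is a positive definite integer matrix. Its determinant is at least $1$, so the density is at most $(2\pi)^{-t/2}$. Hence $\Prob[\mathcal E]\leq(4\eta)^t(2\pi)^{-t/2}\leq(2\eta)^t$.

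Now fix $\bg$ with $\Lcal(\bg,\eta)>4\sqrt\eta$, and a slab that witnesses this. An affine subspace of dimension $j$ projects injectively onto some $j$ coordinates, so it contains at most $2^j$ points of $\{0,1\}^M$. For $j<t$, this is a fraction less than $2^{-t}\leq\sqrt\eta$. Each successive $\bsig_i$ therefore lies in the slab, and outside the affine hull of its predecessors, with conditional probability at least $2\sqrt\eta$. Thus $\Prob[\mathcal E\mid\bg]\geq(2\sqrt\eta)^{t+1}$. Dividing the two bounds gives \eqref{eq:one-direction}.

Let $B$ have independent standard Gaussian entries, so that $B^\top\bv$ is standard Gaussian for each unit $\bv$. For every power of $4$, $\eta\in[2^{-M},M^{-2}]$, fix an $\eta^2$-net of the unit sphere with at most $(3/\eta^2)^n\leq\eta^{-3n}$ points. Since $(t-1)/2-3n\geq1$, the probability that $\Lcal(B^\top\bv,\eta)>4\sqrt\eta$ for some such $\eta$ and some $\bv$ in its net is at most $\sum_\eta\eta\leq2M^{-2}$. By Markov's inequality, $\Prob[\norm{B}_{\mathrm F}>M]\leq n/M\leq1/20$. Fix $B$ avoiding both events.

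Moving a unit vector $\bv$ to the nearest net point changes $\ip{\bv}{B\bsig}$ by at most $\eta^2M^{3/2}\leq\eta/2$. So $\Lcal(B^\top\bv,\eta/2)\leq4\sqrt\eta$ for every unit $\bv$ and each of the scales above. Finally, let $\eta'\geq2^{-M}$ be arbitrary. If $8\eta'\leq M^{-2}$, the power of $4$ in $[2\eta',8\eta')$ gives $\Lcal(B^\top\bv,\eta')\leq12\sqrt{\eta'}\leq3M\sqrt{\eta'}$. Otherwise $3M\sqrt{\eta'}>1$, and the bound is trivial.
\end{proof}

\begin{lemma}[A scalar that no linear term can concentrate]
\label{lem:scalar}
For every $M\geq1$ there are $\beta_1,\ldots,\beta_M\in[0,1]$ such that, for $\bzeta,\bzeta'$ independent and uniform on $\{0,1\}^M$,
\[
\Prob\left[\,\Big|\sum_{i=1}^M\beta_i\zeta_i\zeta_i'+\ell(\bzeta,\bzeta')\Big|\leq\eta\,\right]\leq12\eta
\]
for all affine functions $\ell:\R^{2M}\to\R$ and all $\eta\geq(31/32)^M$.
\end{lemma}

\begin{proof}
Let $\zeta,\zeta'$ be independent uniform bits and $a,b,s\in\R$. Conditioning on $\zeta'$ gives
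\[
\left|\E\exp\bigl(\ii(s\zeta\zeta'+a\zeta+b\zeta')\bigr)\right|
\leq\frac{|\cos\frac a2|+|\cos\frac{a+s}2|}{2}
\leq\sqrt{\frac{1+|\cos\frac s2|}{2}}
\leq\frac{15+\cos s}{16}.
\]
The second inequality uses Cauchy--Schwarz and $\cos^2\frac a2+\cos^2\frac{a+s}2=1+\cos(a+\frac s2)\cos\frac s2$. The third uses $\sqrt u\leq(1+u)/2$ twice. Consequently, for every $\ell$, the characteristic function of $Z=\sum_i\beta_i\zeta_i\zeta_i'+\ell(\bzeta,\bzeta')$ has modulus at most
\[
G(\tau)\coloneqq\prod_{i=1}^M\frac{15+\cos(\tau\beta_i)}{16}.
\]
Let $T=(32/31)^M$. If the $\beta_i$ are independent and uniform on $[0,1]$, then $\E\cos(\tau\beta_i)=(\sin\tau)/\tau$, so $\E G(\tau)\leq1/T$ for $|\tau|\geq2$. Since $G\leq1$, some choice of the $\beta_i$ has $\int_{-T}^TG\leq4+2=6$. Fix this choice. The nonnegative function
\[
\left(\frac{\sin(x/2\eta)}{x/2\eta}\right)^2=\eta\int_{-1/\eta}^{1/\eta}(1-\eta|\tau|)\exp(\ii\tau x)\,d\tau
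\]
is at least $\frac12$ on $[-\eta,\eta]$. Substituting $x=Z$ and taking expectations gives $\Prob[|Z|\leq\eta]\leq2\eta\int_{-T}^TG\leq12\eta$ whenever $1/\eta\leq T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

In this appendix, the constants in $\Ocal(\cdot)$ depend only on the accuracy parameter $\delta$.

\begin{lemma}[The base function]
\label{lem:base}
Let $\delta\in(0,\frac12)$ and $m\geq3$. There are a random vector $\bX_0\in[0,1]^m$ and a function $h_0:\R^m\to[0,1]$, computed by a depth-$3$ network of width $\Ocal(m)$ and satisfying $\Lip(h_0)=\Ocal(m)$, such that
\[
\norm{N(\bX_0)-h_0(\bX_0)}_{L_2}\geq\frac12-\delta
\]
whenever $N$ is a sum of at most $2^m$ ridge functions.
\end{lemma}

\begin{proof}
\emph{Construction.} Put $\gamma=\delta/5$. Let $F:\R\to[-\frac12,\frac12]$ be a continuous, $1$-periodic trapezoidal wave with $F(t+\frac12)=-F(t)$ and with $|F|=\frac12$ outside a $\gamma$ fraction of each period. Its even Fourier coefficients vanish, and $\kappa\coloneqq\sum_j|\widehat F(j)|$ is finite. Choose a power of two $A\geq1/\gamma$, depending only on $\delta$, such that
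\begin{equation}
\label{eq:choice-A}
2^m\,m\,A^{1-m}\leq(\gamma/\kappa)^2\qquad\text{for all }m\geq3.
\end{equation}
Let $K=K_0\sqrt m$, where $K_0\geq4$ is sufficiently large in terms of $\delta$ and $A$. Let $\omega$ be the probability density that is proportional to $(t(\frac12-t))^{2A}$ on $[0,\frac12]$ and is zero elsewhere.

Draw $\ba,\bb$ uniformly from $\{0,\ldots,A-1\}^m$ and $\bt$ from $\omega^{\otimes m}$, all independently, and set
\[
\bX=\ba+\bt+\frac{\bb}{AK}.
\]
Then $X_i\in[a_i,a_i+\frac34]$. Define a CPWL function $p$ by $p(a+s)=Kas$ for $a\in\{0,\ldots,A-1\}$ and $s\in[0,\frac34]$, with linear interpolation in the gaps and constant tails. With $\Theta(\bx)=\sum_ip(x_i)$, we have
\[
\Theta(\bX)=\sum_{i=1}^m\left(Ka_it_i+\frac{a_ib_i}{A}\right).
\]

\emph{Correlation with one harmonic.} Let $N$ be a sum of at most $2^m$ ridge functions, and let $j$ be an odd integer. We claim that
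\begin{equation}
\label{eq:harmonic}
\left|\E\bigl[N(\bX)\,e(-j\Theta(\bX))\bigr]\right|\leq\frac{2\gamma}{\kappa}\norm{N(\bX)}_{L_2}.
\end{equation}
Let $\rho$ be the density of $a_1+t_1$. In proving \eqref{eq:harmonic}, we take norms and inner products of functions in the complex spaces $L_2(\rho)$ and $L_2(\rho^{\otimes m})$. For $b\in\{0,\ldots,A-1\}$, define
\[
u_b(a+t)=e(jKat+jab/A)
\]
on the support of $\rho$. These functions are orthonormal because $j$ is coprime to $A$. So are the $A^m$ products $U_{\bb}=u_{b_1}\otimes\cdots\otimes u_{b_m}$, and $e(j\Theta(\bX))=U_{\bb}(\ba+\bt)$.

The function $\phi=u_0\rho$, extended by zero, is compactly supported and of class $C^{2A-1}$. Let $V$ be the span of $\phi^{(l)}/\rho$ for $0\leq l<A$. It lies in $L_2(\rho)$, since $\int_0^{1/2}|\omega^{(l)}|^2/\omega<\infty$ for these $l$. Let $P_b$ be the polynomial of degree less than $A$ with $P_b(a)=e(jab/A)$ for $a=0,\ldots,A-1$. Its coefficients are bounded in terms of $A$ alone. For the operator $D=(2\pi\ii jK)^{-1}\frac{d}{dx}$, the product rule gives
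\[
\frac{P_b(D)\phi}{\rho}(a+t)
=u_b(a+t)+e(jKat)\sum_{l=1}^{A-1}\frac{P_b^{(l)}(a)}{l!\,(2\pi\ii jK)^l}\cdot\frac{\omega^{(l)}(t)}{\omega(t)}.
\]
Thus $u_b$ is within distance $C_A/K$ of $V$, where $C_A$ depends only on $A$. Let $\Pi$ be the orthogonal projection onto $V^{\otimes m}$. The squared norm of $\Pi U_{\bb}$ is a product of $m$ factors in $[0,1]$, each at least $1-C_A^2/K^2$. For large $K_0$, it follows that
\begin{equation}
\label{eq:near-V}
\norm{U_{\bb}-\Pi U_{\bb}}\leq\frac{C_A\sqrt m}{K}\leq\frac\gamma\kappa.
\end{equation}

Put $\Phi=\phi^{\otimes m}$. The functions $\partial^{\nu}\Phi/\rho^{\otimes m}$, for multi-indices $\nu\in\{0,\ldots,A-1\}^m$, span $V^{\otimes m}$. For smooth $g$, integration by parts yields
\[
\ip{g(\ip{\bw}{\cdot})}{\frac{\partial^\nu\Phi}{\rho^{\otimes m}}}
=(-1)^{|\nu|}\,\bw^{\nu}\int g^{(|\nu|)}(\ip{\bw}{\bx})\,\overline{\Phi(\bx)}\,d\bx.
\]
The integral depends on $\nu$ only through $|\nu|$, which takes at most $Am$ values. These inner products determine $\Pi[g(\ip{\bw}{\cdot})]$ linearly. Hence, for fixed $\bw$, all such projections lie in a subspace of dimension at most $Am$. Uniform approximation on a compact interval extends this to continuous $g$.

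The translates $N_{\bb}=N(\cdot+\bb/(AK))$ are sums of ridge functions in the same $2^m$ directions. So all the $\Pi N_{\bb}$ lie in one subspace $E$ of dimension at most $2^mAm$. Write $\Pi_E$ for the orthogonal projection onto $E$. By \eqref{eq:near-V},
\[
|\ip{N_{\bb}}{U_{\bb}}|
\leq|\ip{\Pi N_{\bb}}{\Pi_EU_{\bb}}|+|\ip{N_{\bb}}{U_{\bb}-\Pi U_{\bb}}|
\leq\norm{N_{\bb}}\left(\norm{\Pi_EU_{\bb}}+\frac\gamma\kappa\right).
\]
Bessel's inequality and \eqref{eq:choice-A} give $\E_{\bb}\norm{\Pi_EU_{\bb}}^2\leq A^{-m}\dim E\leq(\gamma/\kappa)^2$. Also $\E_{\bb}\norm{N_{\bb}}^2=\norm{N(\bX)}_{L_2}^2$. Averaging over $\bb$ and applying Cauchy--Schwarz proves \eqref{eq:harmonic}.

\emph{The error bound.} Summing \eqref{eq:harmonic} over the Fourier series of $F$ gives
$|\E[N(\bX)F(\Theta(\bX))]|\leq2\gamma\norm{N(\bX)}_{L_2}$. The projection of $F(\Theta(\bX))$ onto the span of $N(\bX)$ thus has norm at most $2\gamma$, and
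\[
\norm{N(\bX)-F(\Theta(\bX))}_{L_2}\geq\norm{F(\Theta(\bX))}_{L_2}-2\gamma.
\]
Condition on all variables except $t_1$. If $a_1\neq0$, the density of $\Theta(\bX)$ modulo $1$ is a Riemann sum for $\int\omega$ with mesh $1/(Ka_1)$, so it is at most $2$ for large $K_0$. Hence $|F(\Theta(\bX))|=\frac12$ with probability at least $1-1/A-2\gamma\geq1-3\gamma$. It follows that $\norm{F(\Theta(\bX))}_{L_2}\geq\frac12-2\gamma$.

\emph{The network.} The variance of $\Theta(\bX)$ is at most $mK^2A^2$. By Chebyshev's inequality, $\Theta(\bX)$ lies with probability at least $1-\gamma^2$ in an interval $I$ of length $2KA\sqrt m/\gamma=\Ocal(m)$. Let $\widetilde F$ be the continuous function that equals $F$ on $I$ and is constant on each side of $I$. It has $\Ocal(m)$ breakpoints, and $\|\widetilde F(\Theta(\bX))-F(\Theta(\bX))\|_{L_2}\leq\gamma$. Set
\[
h_0(\bx)=\tfrac12+\widetilde F(\Theta(A\bx)),\qquad\bX_0=\bX/A.
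\]
The class of sums of $2^m$ ridge functions is invariant under dilations and under adding constants, so the error is at least $\frac12-5\gamma=\frac12-\delta$. One hidden layer of width $\Ocal(m)$ computes $\Theta$, and a second computes $\widetilde F$. Finally, $|p'|\leq3KA$, which gives $\Lip(h_0)=\Ocal(K\sqrt m)=\Ocal(m)$.
\end{proof}

\begin{proposition}[A copying map of linear width]
\label{prop:copier}
Let $\delta\in(0,\frac12)$ and $m\geq3$. There are a finite family of affine maps $T_{\bz}:[0,1]^m\to[0,1]^m$ and a depth-$2$ ReLU network $S:\R^m\to\R^m$ such that:
\begin{enumerate}
\item $S(T_{\bz}(\bu))=\bu$ for all $\bz$ and all $\bu\in[0,1]^m$;
\item $S$ has width $\Ocal(m)$, and $\Lip(S)=\Ocal(m^9\,2^m)$;
\item every hyperplane meets $T_{\bz}([0,1]^m)$ for at most a $\delta2^{-m}$ fraction of the indices $\bz$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The copies.} Put
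\[
n=m-2,\qquad M=Ln,\qquad r=\frac{\delta\,2^{-m}}{300M^7}.
\]
Here $L\geq256$ is an even integer, depending only on $\delta$, such that $(32/31)^{Ln}\geq300(Ln)^72^{n+2}/\delta$ for all $n\geq1$. Thus $(31/32)^M\leq r\leq\frac18$. Take $B$ and $\beta_1,\ldots,\beta_M$ from Lemmas~\ref{lem:vector} and~\ref{lem:scalar}.

An index $\bz$ consists of six strings $\bsig_1,\bzeta_1,\bzeta_1',\bsig_2,\bzeta_2,\bzeta_2'\in\{0,1\}^M$. Split $[M]$ into $n$ blocks of $L$ positions, and let $J=2^{6L}$. For $j\in[n]$, let $c_j\in\{0,\ldots,J-1\}$ be the integer whose binary digits, in a fixed order, are the $6L$ bits of $\bz$ with positions in block $j$. The vector $\bc=(c_1,\ldots,c_n)$ is a linear function of $\bz$. For $l=1,2$, let
\[
\bth_l=\frac{B\bsig_l}{M^2},\qquad Y_l=\frac1{2M}\sum_{i=1}^M\beta_i\zeta_{l,i}\zeta'_{l,i}.
\]
Then $\norm{\bth_l}\leq M^{-1/2}\leq\frac1{16}$ and $Y_l\in[0,\frac12]$. For $(\bu,\bw)\in[0,1]^n\times[0,1]^2$, define $\widehat T_{\bz}(\bu,\bw)=(\bx,\by)$ by
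\begin{equation}
\label{eq:copy}
y_l=Y_l+rw_l\quad(l=1,2),\qquad\bx=\bc+y_1\bth_1+y_2\bth_2+r\bu.
\end{equation}
For fixed $\bz$ this map is affine. On its image, $\by\in[0,1]^2$ and $\norm{\bx-\bc}_\infty\leq\frac14$.

\emph{The network.} Let $a\in\{0,\ldots,J-1\}$. On the image of $\widehat T_{\bz}$, the quantity $4(x_j-a)+2$ is at least $1$ if $c_j\geq a$, and at most $-1$ otherwise. For each of the three choices $t\in\{1,y_1,y_2\}$, we therefore have
\begin{equation}
\label{eq:gate}
\relu{4(x_j-a)+2+t}-\relu{4(x_j-a)+2}=t\cdot\mathbf 1[c_j\geq a].
\end{equation}
For any $g:\{0,\ldots,J-1\}\to[-J,J]$, the product $t\,g(c_j)$ is a linear combination of the quantities \eqref{eq:gate}, with coefficients of magnitude at most $2J$. Each $Y_l$, and each coordinate of $\bc$ or $\bth_l$, has the form $\sum_jg_j(c_j)$ with such functions $g_j$, because $c_j$ determines all the bits in block $j$.

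Form a hidden layer from the $6Jn$ neurons in \eqref{eq:gate} and the $m$ neurons $\relu{x_j+1}$ and $\relu{y_l}$, which carry the input. There is then one affine output map, independent of $\bz$, that returns
\[
\widehat S(\bx,\by)=\frac1r\left(\bx-\bc-y_1\bth_1-y_2\bth_2,\;y_1-Y_1,\;y_2-Y_2\right)=(\bu,\bw)
\]
on every copy. The layer has $\Ocal(m)$ neurons, each $5$-Lipschitz, and the output weights are $\Ocal(1/r)$. Hence $\Lip(\widehat S)=\Ocal(m^{3/2}/r)=\Ocal(m^92^m)$. To move the copies into the unit cube, set
\[
T_{\bz}=\frac{\widehat T_{\bz}+\bone}{J+1},\qquad S(\bs)=\widehat S\bigl((J+1)\bs-\bone\bigr).
\]
This proves the first two items. The change of coordinates preserves hyperplanes, so it suffices to prove the third item for $\widehat T_{\bz}$.

\emph{Hyperplanes.} Fix a hyperplane $\ip{\bv}{\bx}+\alpha_1y_1+\alpha_2y_2+b=0$, scaled so that $\norm{\bv}\in\{0,1\}$, and draw $\bz$ uniformly. Put
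\[
\lambda_l=\alpha_l+\ip{\bv}{\bth_l},\qquad\Lambda=\max\{|\lambda_1|,|\lambda_2|\}.
\]
By \eqref{eq:copy}, the hyperplane can meet the copy indexed by $\bz$ only if
\begin{equation}
\label{eq:hit}
\left|\lambda_1Y_1+\lambda_2Y_2+\ip{\bv}{\bc}+b\right|\leq r\left(\norm{\bv}_1+2\Lambda\right).
\end{equation}
Condition on $\bsig_1,\bsig_2$, which determine $\lambda_1,\lambda_2$. Suppose that $\Lambda>0$ and, by symmetry, that $\Lambda=|\lambda_1|$. Condition also on $\bzeta_2,\bzeta_2'$. Now $\lambda_2Y_2+\ip{\bv}{\bc}+b$ is an affine function of $(\bzeta_1,\bzeta_1')$. After multiplication by $2M/\Lambda$, the event \eqref{eq:hit} takes the form in Lemma~\ref{lem:scalar}, with $\eta=2Mr(2+\norm{\bv}_1/\Lambda)\geq r$. Its conditional probability is thus at most
\begin{equation}
\label{eq:conditional-hit}
48Mr+24M\norm{\bv}_1\frac r\Lambda.
\end{equation}
If $\bv=\bzero$, then $\Lambda=\max_l|\alpha_l|>0$, and the bound is $48Mr\leq\delta2^{-m}$.

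Suppose that $\norm{\bv}=1$. Since $\bsig_1$ and $\bsig_2$ are independent, Lemma~\ref{lem:vector} gives, for all $\eta\geq r$,
\[
\Prob[\Lambda\leq\eta]\leq\left(3M\sqrt{M^2\eta}\right)^2=9M^4\eta.
\]
With the convention $r/0=\infty$, and using $\ln(1/r)\leq M$, we obtain
\[
\E\min\left\{1,\frac r\Lambda\right\}
=\int_0^1\Prob\left[\Lambda\leq\frac rs\right]ds
\leq r+\int_r^1\frac{9M^4r}{s}\,ds\leq10M^5r.
\]
The conditional probability of \eqref{eq:hit} never exceeds $1$, and $\norm{\bv}_1\leq M$. By \eqref{eq:conditional-hit}, its total probability is at most
\[
48Mr+24M^2\,\E\min\{1,r/\Lambda\}\leq300M^7r=\delta2^{-m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:base} and Proposition~\ref{prop:copier} with $\delta=\eps/3$. For $j\geq1$, define
\[
h_j=h_{j-1}\circ S,\qquad\bX_j=T_{\bz}(\bX_{j-1}),
\]
with a fresh uniform index $\bz$ at each step. Then $\bX_j\in[0,1]^m$ and $h_j(\bX_j)=h_{j-1}(\bX_{j-1})$. Following the induction of \cite{safran}, we show that every depth-$(j+2)$ network $N$ of size $s\leq2^m$ satisfies
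\begin{equation}
\label{eq:induction}
\E\left[(N(\bX_j)-h_j(\bX_j))^2\right]\geq\left(1-\delta s2^{-m}\right)\left(\tfrac12-\delta\right)^2.
\end{equation}

For $j=0$, the network is a sum of at most $2^m$ ridge functions, and Lemma~\ref{lem:base} applies. Let $j\geq1$, and suppose that the first hidden layer has $s_1$ neurons. With probability at least $1-\delta s_12^{-m}$ over $\bz$, no nonconstant first-layer preactivation vanishes on the convex set $T_{\bz}([0,1]^m)$. For such $\bz$, the first hidden layer is affine on that set. Hence $N\circ T_{\bz}$ agrees on $[0,1]^m$ with a network of depth $j+1$ and size $s-s_1$. Since $\bX_{j-1}$ is independent of $\bz$, the induction hypothesis applies conditionally. The inequality
\[
\left(1-\delta s_12^{-m}\right)\left(1-\delta(s-s_1)2^{-m}\right)\geq1-\delta s2^{-m}
\]
then gives \eqref{eq:induction}.

Write $h=h_{k-2}$ and $\bX=\bX_{k-2}$. By \eqref{eq:induction}, all depth-$k$ networks $N$ of size at most $2^m$ satisfy
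\begin{equation}
\label{eq:undilated}
\norm{N(\bX)-h(\bX)}_{L_2}\geq(1-\delta)\left(\tfrac12-\delta\right)\geq\tfrac12-2\delta.
\end{equation}
After consecutive affine maps are merged, $h$ has $(k-2)+2=k$ hidden layers, each of width $\Ocal(m)$. Moreover, $\Lip(h)\leq\Gamma\coloneqq C_1m(C_1m^92^m)^{k-2}$ for some $C_1\geq1$ depending only on $\delta$.

It remains to dilate and smooth. Let $\alpha=\Gamma\sqrt m/\delta$ and
\[
f(\bx)=h\left(\frac{x_1}{\alpha},\ldots,\frac{x_m}{\alpha}\right),\qquad\bx\in\R^d.
\]
Then $\Lip(f)\leq\delta/\sqrt m\leq1$, and the first item holds. Let $\Dcal$ be the law of $\bX'+\bxi$, where $\bX'=(\alpha\bX,\bzero)\in\R^d$ and $\bxi$ is independent and uniform on $[0,1]^d$. Its radius is at most $\alpha+1$, which gives the second item for a suitable $C$. Its density at $\bx$ is $\E\prod_i\mathbf 1[0\leq x_i-X_i'\leq1]$. Omitting the $i$th factor gives the marginal density of the other coordinates, and cannot decrease the value. So the conditional densities are at most $1$.

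Finally, let $N$ be a depth-$k$ network on $\R^d$ of size at most $2^m$, and fix $\bxi$. The map $\bu\mapsto N((\alpha\bu,\bzero)+\bxi)$ is a network of the same depth and size, so \eqref{eq:undilated} applies to it. Since $f$ depends on only $m$ coordinates, $|f(\bX'+\bxi)-h(\bX)|\leq\sqrt m\Lip(f)\leq\delta$. The squared error conditional on $\bxi$ is therefore at least $(\frac12-3\delta)^2\geq\frac14-\eps$. Averaging over $\bxi$ proves the third item.
\end{proof}

\section{Proof of Theorem~\ref{thm:barrier}}

\begin{proof}
We drop the subscript $d$. Implicit constants may depend on the given sequence, but not on $d$. Put $J=3d^c$ and $V=(d^c+1)^{k'}$. Along a line, each hidden layer of $f$ multiplies the number of linear pieces by at most $d^c+1$. So the restriction of $f$ to a line has at most $V$ pieces, and hence total variation at most $V$. Let $q\geq1$ be the least integer for which $Q=2^q$ satisfies $Q^{k-2}\geq4RdVJ$, and put $n=q(k-2)$. Then
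\[
Q\leq R^{1/(k-2)}\poly(d),\qquad n\leq\poly(d).
\]

\emph{Rounding the input.} For $\bxi\in[0,\frac12)^d$, let
\[
\bs(\bx)=\frac{\bx+R\bone}{4R}+\bxi.
\]
This lies in $[0,1)^d$ for $\bx\in[-R,R]^d$. Let $\gamma=1/(2dnJ)$. Call such an $\bx$ \emph{good} if $2^js_i(\bx)$ is at distance at least $\gamma$ from $\Z$ for all $i\in[d]$ and $j\in[n]$. For uniform $\bxi$, each $2^js_i(\bx)$ is uniform modulo $1$. By a union bound and averaging, we may fix $\bxi$ so that $\bx\sim\Dcal$ is good with probability at least $1-1/J$.

Let $\bz\in\{0,1\}^{dn}$ list the first $n$ binary digits of each $s_i(\bx)$. Let $\widehat{\bx}$ be the point for which $\bs(\widehat{\bx})$ is the truncation of $\bs(\bx)$ to these digits. Then $\widehat{\bx}$ is an affine function of $\bz$, the coordinate $\widehat x_i$ depends only on $x_i$, and $0\leq x_i-\widehat x_i\leq\eta\coloneqq1/(dVJ)$. We claim that
\begin{equation}
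\label{eq:rounding}
\E|f(\bx)-f(\widehat{\bx})|\leq1/J.
\end{equation}
This is immediate if $f$ is $1$-Lipschitz. If instead the conditional densities are at most $1$, round the coordinates one at a time. Given all coordinates of $\bx$ except $x_i$, the $i$th step replaces $g(x_i)$ by $g(\widehat x_i)$, where $g$ is a restriction of $f$ to a line. The expected absolute change is at most $\int_\R\int_{x-\eta}^x|g'(u)|\,du\,dx\leq\eta V$. Summing over $i$ gives \eqref{eq:rounding}.

\emph{The rounded target is in $\TC$.} For $\nu\in[J]$, let $b_\nu(\bz)=\mathbf 1[f(\widehat{\bx})\geq\nu/J]$. Then
\begin{equation}
\label{eq:levels}
\Big|f(\widehat{\bx})-\frac1J\sum_{\nu=1}^Jb_\nu(\bz)\Big|\leq\frac1J.
\end{equation}
Write each neuron of $f$ as its preactivation times the indicator that it is active, and expand along paths. Each preactivation, and also the output, becomes a real linear combination of $\poly(d)$ monomials. Each monomial is a product of indicators from earlier layers and at most one bit of $\bz$. So each indicator, and each $b_\nu$, is a real-weight threshold of $\poly(d)$ conjunctions of previously computed bits. A threshold gate with arbitrary weights on Boolean inputs has a depth-$2$ majority circuit of size polynomial in its fan-in~\cite{ghr}. Thus $(\bz,\nu)\mapsto b_\nu(\bz)$ has majority circuits of constant depth and size $\poly(d)$.

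Pad the inputs to a polynomial length that is strictly increasing in $d$, so that these functions form one sequence in $\TC$. Apply $\TC\subseteq\SYM$, and then fix the padding and the bits of $\nu$. This gives
\[
b_\nu(\bz)=H(P_\nu(\bz)),
\]
where $H:\Z\to\{0,1\}$ and each $P_\nu$ is a sum of at most $\Sigma$ monomials, with coefficients $\pm1$ and repetitions allowed, of degree at most $\Delta$. Here $\Sigma\geq1$ is quasipolynomial and $1\leq\Delta\leq(\log d)^{\Ocal(1)}$.

\emph{The first $k-3$ hidden layers.} For $0\leq l\leq k-3$, let $t_{i,l}$ be the fractional part of $Q^ls_i(\bx)$. Then $t_{i,0}=s_i(\bx)$ is affine in $\bx$, and for $l\geq1$, $t_{i,l}$ is the fractional part of $Qt_{i,l-1}$. On good inputs, $Qt_{i,l-1}\in[0,Q)$ is at distance at least $\gamma$ from $\Z$. A fixed CPWL function with $2Q$ breakpoints therefore computes $t_{i,l}$ from $t_{i,l-1}$. Carrying earlier values forward, $k-3$ hidden layers of width $\Ocal(dQ)$ compute the whole vector $\bt=(t_{i,l})\in[0,1]^{d(k-2)}$ on good inputs. When $k=3$, no layer is needed.

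\emph{Hidden layer $k-2$.} Let $\chi$ be the $1$-periodic extension of the indicator of $[\frac12,1)$. For $j\in[q]$, binary digit number $lq+j$ of $s_i(\bx)$ equals $\chi(2^{j-1}t_{i,l})$. On good inputs, this argument is at distance at least $\gamma/2$ from the jumps of $\chi$.

Let $\chi_T$ be the Fej\'er mean of $\chi$ of degree $T=\lceil8\Delta\Sigma/\gamma\rceil$. It takes values in $[0,1]$, and its $2T+1$ Fourier coefficients have modulus at most $1$. The Fej\'er kernel is at most $1/(4Tu^2)$ for $0<|u|\leq\frac12$. Hence $|\chi_T-\chi|\leq1/(T\gamma)$ at all the arguments above. On good inputs, replacing each digit in $P_\nu$ by $\chi_T(2^{j-1}t_{i,l})$ therefore changes its value by at most $\Sigma\Delta/(T\gamma)\leq\frac18$.

Expand the products and take real parts. The result is a sum of at most $\Gamma=\Sigma(2T+1)^\Delta$ terms of the form
\[
a\cos(2\pi\ip{\bw}{\bt}+\varphi),\qquad|a|\leq1,\quad\norm{\bw}_1\leq\Delta TQ.
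\]
Both $T$ and $\Gamma$ are quasipolynomial in $d$. The argument of each cosine ranges over an interval of length at most $2\pi\Delta TQ$. Linear interpolation with mesh $1/(8\Gamma)$ approximates the term within $1/(8\Gamma)$, using $\Ocal(\Gamma\Delta TQ)$ neurons. So one hidden layer of width $\Ocal(J\Gamma^2\Delta TQ)$, followed by an affine map, produces values $\widetilde P_\nu$ with $|\widetilde P_\nu-P_\nu(\bz)|\leq\frac14$ for all $\nu$ and all good inputs.

\emph{The last hidden layer.} Let $\widetilde H:\R\to[0,1]$ be a CPWL function with $\Ocal(\Sigma)$ breakpoints that equals $H(a)$ on $[a-\frac14,a+\frac14]$ for all integers $|a|\leq\Sigma$. Define
\[
N=\frac1J\sum_{\nu=1}^J\widetilde H(\widetilde P_\nu).
\]
This network has $(k-3)+2=k-1$ hidden layers, and its size is $Q$ times a quasipolynomial in $d$. It takes values in $[0,1]$ everywhere, and equals $\frac1J\sum_\nu b_\nu(\bz)$ on good inputs. Adding the probability of a bad input to the errors in \eqref{eq:rounding} and \eqref{eq:levels}, we conclude that
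\[
\E\left[(N(\bx)-f(\bx))^2\right]\leq\E|N(\bx)-f(\bx)|\leq\frac3J=d^{-c}.\qedhere
\]
\end{proof}

\end{document}
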